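# Adaptive BDDC algorithm with a priori coarse space bounds for three-dimensional plane wave Helmholtz systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the weighted plane wave least-squares discretization of the three-dimensional Helmholtz equation, Peng, Shu, Wang and Zhong bounded the condition number of an adaptive BDDC method by $C\Theta$, where $\Theta$ is a tolerance. Their theorem does not bound the number of primal unknowns. We modify the method by widening its interface to a width $\delta$ and adding a mass term on the dual unknowns. The condition number is then at most $\Theta$, for any $\Theta>1$, and the coarse space can be bounded in advance in model geometries.

Consider the impedance problem on a cube with constant wave number $\kappa$, a uniform mesh with $\kappa h$ bounded, cubic subdomains of size $H\ge4\delta$, and $p$ plane waves per element. For fixed $\Theta$ and $\kappa\delta\gtrsim p^2\log\kappa$, the algorithm selects $O((\kappa H)^2)$ primal unknowns per subdomain, uniformly in $h$, $p$ and the propagation directions. This order is optimal among two-level additive preconditioners with local problems of size $H$, provided that the discrete space resolves plane waves and $H\sqrt\Theta$ is small. The original algorithm needs at least order $H/h$ primal unknowns per edge when $p$ and the tolerance are fixed. We also prove a weaker upper bound for piecewise constant wave numbers of bounded contrast and mixed boundary conditions.

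## 1. Introduction

Plane wave methods approximate solutions of the Helmholtz equation by functions that solve the equation exactly in each element. The plane wave least-squares (PWLS) method of Monk and Wang [17], weighted by Hu and Yuan [11], minimizes the jumps of the Cauchy data between elements. Its matrix is Hermitian positive definite, so conjugate gradients apply. The matrix is also very ill-conditioned, and a preconditioner is needed.

The BDDC method of Dohrmann [6] combines subdomain solves with a coarse problem for a set of primal unknowns. Adaptive BDDC and FETI-DP methods choose these unknowns from local eigenvalue problems with a tolerance $\Theta$. Bounds of the form $C\Theta$ for three-dimensional problems were proved by Kim, Chung and Wang [13], Klawonn, Kühn and Rheinbach [15], and Pechstein and Dohrmann [19]. For PWLS systems they were obtained in two dimensions in [21], and in three dimensions by Peng, Shu, Wang and Zhong [20, Theorem 4.1]. There $C$ depends on the numbers of faces and edges of a subdomain and on the edge multiplicities.

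A bound of this kind says nothing about the size of the coarse problem, since it also holds when every interface unknown is primal. The only count available from [20] is the trivial one, $O(p(H/h)^2)$ per subdomain. The experiments there identify the coarse problem as the bottleneck.

For indefinite finite element systems, two-level Schwarz methods with spectral coarse spaces now have a wave-number-explicit convergence theory; see Hu and Li [10], Ma, Alber, Scheichl and Zhang [16], and Chaumont-Frelet et al. [3]. With oversampling comparable to $H$, the eigenvalue bounds in [16, Theorem 2.16] take effect in three dimensions after at least order $(\kappa H)^4$ local modes. These results do not cover the PWLS form, which consists only of face terms and acts on nonpolynomial spaces. We know of no earlier wave-number-explicit bound for an adaptive PWLS coarse space.

In this paper we control the condition number and the coarse dimension together, for the discrete system of [20] and a modified BDDC algorithm.

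1. For general meshes, piecewise constant wave numbers and mixed boundary conditions, the condition number is at most any prescribed $\Theta>1$.
2. For the benchmark configuration of [20] (a cube, a uniform mesh with $\kappa h$ bounded, constant $\kappa$, impedance conditions), there are $O((\kappa H)^2)$ primal unknowns per subdomain for fixed $\Theta$. The constant is independent of $h$, $p$ and the directions. The interface, and hence the subdomains, must be at least of order $p^2\log\kappa$ wavelengths wide. On the same meshes, a weaker count holds for wave numbers of bounded contrast and mixed boundary conditions.
3. Under a resolution condition, and for small $H\sqrt\Theta$, every two-level additive preconditioner with local problems of size $H$ and condition number $\Theta$ needs at least $c(\kappa H)^2/\sqrt\Theta$ coarse unknowns per subdomain on average.
4. Some modification of [20] is necessary. At a fixed tolerance, its coarse space grows without bound as $h\to0$, whatever scaling matrices are used.

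The main technical step is Lemma 4.7, a trace inequality for plane wave spaces in which the dependence on $p$ falls entirely on the least-squares residual.

Several ingredients are borrowed. Mass perturbations of BDDC are due to Badia and Nguyen [2], and overlapping balancing methods to Kimn and Sarkis [14]. Oversampled eigenvalue problems go back to Babuška and Lipton [1]. Lemma 4.1 is a fictitious space argument [18], as used for overlapping methods in [12]. Lemma 4.5 localizes the duality argument of [17]. The order $(\kappa H)^2$ is the familiar number of propagating modes; compare Engquist and Zhao [8].

Section 2 recalls the discretization and Section 3 defines the algorithm. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 concludes.

## 2. Problem formulation

### 2.1. Model problem

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain whose boundary is divided into $\Gamma_d$, $\Gamma_n$ and $\Gamma_r$. We consider
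$$
-\Delta u-\kappa^2u=0\ \text{ in }\Omega,\qquad u=g_d\ \text{ on }\Gamma_d,\qquad \partial_nu=g_n\ \text{ on }\Gamma_n,\qquad(\partial_n+i\kappa)u=g_r\ \text{ on }\Gamma_r,
$$
and assume that this problem is uniquely solvable.

### 2.2. Weighted plane wave least squares discretization

Let $\mathcal T_h$ be a conforming hexahedral mesh of size $h$ that respects the division of the boundary. On each element $K$ the wave number is a constant $\kappa_K>0$. The space $V(K)$ is spanned by at most $p$ plane waves $e^{i\kappa_K\boldsymbol\alpha\cdot x}$. The real unit vectors $\boldsymbol\alpha$ are arbitrary and may depend on $K$. For a union of elements $B$, put $V(B)=\prod_{K\subset B}V(K)$, and let $V=V(\Omega)$. Functions are extended by zero when necessary.

For each mesh face $f$, fix a unit normal $n_f$, outward on $\partial\Omega$. Let $\kappa_f$ be the mean of $\kappa_K$ over the one or two adjacent elements, and put $\omega_f=h^{-1}+\kappa_f$. The weighted Cauchy data of $v$ from $K$ are
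$$
\gamma_{K,f}v=\omega_f^{1/2}\big(v|_K,\ \kappa_f^{-1}\partial_{n_f}v|_K\big)\in L^2(f)^2 .
$$
If $n_f$ points from $K$ to $K'$, put $J_fv=\gamma_{K,f}v-\gamma_{K',f}v$. On $\Gamma_d$, $\Gamma_n$ and $\Gamma_r$, let $J_fv$ be $\omega_f^{1/2}$ times $v$, $\kappa_f^{-1}\partial_nv$ and $\kappa_f^{-1}(\partial_n+i\kappa_f)v$, respectively. The PWLS form of [20] is
$$
a(u,v)=\sum_f(J_fu,J_fv)_{L^2(f)}. \tag{2.1}
$$
It is Hermitian positive definite on $V$, and $A$ denotes the associated operator.

Let $a_B$ be the part of (2.1) coming from faces all of whose adjacent elements lie in $B$. We also use the mass form
$$
m_B(u,v)=h^2\sum_{K\subset B}\sum_{f\subset\partial K}(\gamma_{K,f}u,\gamma_{K,f}v)_{L^2(f)}. \tag{2.2}
$$
It is positive definite on $V(B)$, because a Helmholtz solution with zero Cauchy data vanishes. The associated seminorms are $|\cdot|_{a,B}$ and $|\cdot|_{m,B}$, and $\|\cdot\|_B$ is the $L^2(B)$ norm. We omit $B$ when $B=\Omega$. All these quantities make sense for elementwise $H^2$ functions.

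## 3. Adaptive BDDC algorithm

### 3.1. Globs

Let $D_1,\dots,D_{N_d}$ be subdomains of size $H$. Associate with them elementwise constant scaling functions $\chi_r\ge0$ with $\sum_r\chi_r=1$. Let $\delta>0$ be such that
$$
\sum_r|\chi_r(K)-\chi_r(K')|^2\le 2h^2/\delta^2 \tag{3.1}
$$
whenever $K$ and $K'$ share a face. Thus $\delta$ measures the width of the interface, which is one element in [20].

Let $\chi_r(f)$ be the mean of $\chi_r$ over the elements adjacent to $f$. Let $\Omega_r$ be a union of elements containing every element that has a face with $\chi_r(f)>0$. The local forms
$$
a^{(r)}(u,v)=\sum_f\chi_r(f)(J_fu,J_fv)_{L^2(f)},\qquad u,v\in V(\Omega_r),
$$
sum to $a$.

Put $\mathcal N_K=\{r:K\subset\Omega_r\}$. A *glob* $G$ is the union of all elements having one and the same set $\mathcal N_K=\mathcal N_G$, where $|\mathcal N_G|\ge2$.

For a union of elements $X$, let $\operatorname{dist}(K,X)$ be the maximum-norm distance from the centre of $K$ to the nearest centre of an element of $X$. Let $X^t$ be the union of the elements with $\operatorname{dist}(K,X)\le t$.

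### 3.2. Primal and dual spaces

Given $\Theta>1$, put
$$
\tau=\sqrt\Theta-1,\qquad d=\min\{\tau\delta,H\}.
$$
Let $N_*$ be the largest number of the sets $G^d$ that contain a common element. Choose $0<\eta\le1$ with
$$
\eta|v|_m^2\le|v|_a^2\qquad\forall v\in V. \tag{3.2}
$$
Such an $\eta$ exists because $a$ is positive definite. A crude value suffices, since only its logarithm enters the estimates.

On each glob, define a Schur complement form by
$$
b_G(v,v)=\min\big\{|u|_{a,G^d}^2+\eta|u|_{m,G^d}^2:\ u\in V(G^d),\ u|_G=v\big\},
$$
and solve the generalized eigenvalue problem
$$
b_G(v,z)=\lambda\,m_G(v,z)\qquad\forall z\in V(G).
$$
The eigenvectors with
$$
\lambda<\lambda_G:=\frac{2N_*|\mathcal N_G|}{(\tau\delta)^2}
$$
are *primal*. Let $n_G$ be their number and $\Pi_G$ the $m_G$-orthogonal projection onto their span. On each glob, the *dual* part of $u$ is $u^\Delta=(I-\Pi_G)(u|_G)$. Expansion in eigenvectors gives
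$$
\lambda_G|u^\Delta|_{m,G}^2\le|u|_{a,G^d}^2+\eta|u|_{m,G^d}^2\qquad\forall u\in V. \tag{3.3}
$$

The partially coupled space is
$$
\widetilde W=\Big\{w=(w_r)\in\prod_rV(\Omega_r):\ \Pi_G(w_r|_G)\text{ is independent of }r\in\mathcal N_G\text{, for every }G\Big\}.
$$

### 3.3. BDDC preconditioner

Define the averaging operator $E:\widetilde W\to V$ and the injection $R:V\to\widetilde W$ by
$$
Ew=\sum_r\chi_rw_r,\qquad Ru=(u|_{\Omega_r})_r .
$$
Then $ER=I$. The partially assembled form is
$$
\tilde a(w,v)=\sum_ra^{(r)}(w_r,v_r)+\tau^{-1}s(w,v),\qquad
s(w,v)=\delta^{-2}\sum_G\sum_{r\in\mathcal N_G}m_G(w_r^\Delta,v_r^\Delta).
$$
It is positive definite. Indeed, $s(w,w)=0$ implies $w=Ru$ for some $u\in V$, and then $\tilde a(w,w)=|u|_a^2$.

**Algorithm 3.1.** Given an antilinear functional $g$ on $V$, compute $M^{-1}g$ as follows.

*Step 1.* Find $w\in\widetilde W$ with $\tilde a(w,v)=g(Ev)$ for all $v\in\widetilde W$.

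*Step 2.* Set $M^{-1}g=Ew$.

As usual, Step 1 decouples. The local dual spaces $\{v\in V(\Omega_r):\Pi_G(v|_G)=0\text{ for all }G\subset\Omega_r\}$ are mutually $\tilde a$-orthogonal in $\widetilde W$. The orthogonal complement of their sum is the coarse space, of dimension $\sum_Gn_G$. Hence
$$
M^{-1}A=T_0+\sum_{r=1}^{N_d}T_r, \tag{3.4}
$$
where all terms are $a$-selfadjoint and positive semidefinite, $\operatorname{range}T_r\subset V(\Omega_r)$ for $r\ge1$, and $\operatorname{rank}T_0\le\sum_Gn_G$.

**Remark 3.1.** The theorem of [20] concerns a Schur complement $\hat S$ of $A$. In matrix form, $\hat S^{-1}$ is a principal block of $A^{-1}$. The same block of $M^{-1}$ is therefore a preconditioner for $\hat S$, and it inherits any two-sided spectral bound for $M^{-1}A$.

## 4. Theoretical estimates

### 4.1. The condition number

**Lemma 4.1.** *The spectrum of $M^{-1}A$ lies in $[\Theta^{-1/2},\Theta^{1/2}]$.*

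*Proof.* Let $w\in\widetilde W$. On a face between $K$ and $K'$,
$$
J_fEw=\sum_r\chi_r(f)J_fw_r+\frac12\sum_r\big(\chi_r(K)-\chi_r(K')\big)\big(\gamma_{K,f}w_r+\gamma_{K',f}w_r\big).
$$
On a boundary face only the first term occurs. By convexity, the squared norm of the first term is at most $\sum_r\chi_r(f)\|J_fw_r\|_f^2$.

The coefficients in the second term sum to zero. If they do not all vanish, at least two are nonzero, and $K,K'\subset\Omega_r$ for each such $r$. Both elements then lie in globs, and the common primal parts cancel. We may therefore replace $w_r$ by $w_r^\Delta$. By (3.1), the squared norm of the second term is at most
$$
\frac{h^2}{\delta^2}\sum_{r\in\mathcal N_K\cap\mathcal N_{K'}}\big(\|\gamma_{K,f}w_r^\Delta\|_f^2+\|\gamma_{K',f}w_r^\Delta\|_f^2\big).
$$
Summing over the faces gives
$$
|Ew|_a^2\le\Big[\Big(\sum_ra^{(r)}(w_r,w_r)\Big)^{1/2}+s(w,w)^{1/2}\Big]^2\le(1+\tau)\,\tilde a(w,w). \tag{4.1}
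$$

For $u\in V$, (3.3) and (3.2) give
$$
s(Ru,Ru)\le\frac{\tau^2}{2N_*}\sum_G\big(|u|_{a,G^d}^2+\eta|u|_{m,G^d}^2\big)\le\tau^2|u|_a^2 .
$$
Consequently
$$
\tilde a(Ru,Ru)\le(1+\tau)|u|_a^2. \tag{4.2}
$$

Finally,
$$
g(M^{-1}g)=\max_{w\neq0}\frac{|g(Ew)|^2}{\tilde a(w,w)},\qquad g(A^{-1}g)=\max_{u\ne0}\frac{|g(u)|^2}{|u|_a^2}.
$$
By (4.1), the first quantity is at most $1+\tau$ times the second. Taking $w=Ru$ and using (4.2), it is at least $(1+\tau)^{-1}$ times the second. Since $1+\tau=\sqrt\Theta$, the lemma follows. ∎

### 4.2. Setting and preliminary estimates

The dimension bounds use the following assumptions.

**(U)** $\Omega=(0,1)^3$. The elements are cubes of side $h$, the subdomains are cubes of side $H$, and $h\le\delta\le H/4$. With $\kappa=\max_K\kappa_K$ and a fixed $c_0\ge1$,
$$
\kappa_K\ge\kappa/c_0,\qquad\kappa h\le c_0,\qquad\kappa\ge6c_0 .
$$
The number $\chi_r(K)$ is the fraction of the cube of side $\delta$ concentric with $K$ that lies in $D_r$, the boundary subdomains being extended outwards to infinity. The set $\Omega_r$ consists of the elements whose centres have maximum-norm distance less than $\delta/2+h$ from $D_r$.

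**(B)** Assumption (U) holds, the wave number is constant, and $\Gamma_r=\partial\Omega$.

Under (U), $\chi_r$ is a product of three one-dimensional partitions of unity. Between neighbouring elements only one factor changes. Its increments are each at most $h/\delta$ and have absolute sum at most $2h/\delta$, so (3.1) holds. Moreover, $|\mathcal N_G|\le8$, each $\Omega_r$ contains at most 26 globs, and each glob lies in a box with sides $2H,2H,4\delta$. Since $d\le H$, the number $N_*$ is bounded by an absolute constant.

From now on we assume (U), and $C,c$ denote positive constants depending only on $c_0$. A *mesh cube* or *mesh box* is a cube or box that is a union of elements. The concentric dilation of a cube $Q$ by a factor $t$ is written $tQ$. With derivatives taken elementwise, put
$$
\|v\|_{j,\kappa,B}^2=\sum_{l=0}^j\kappa^{-2l}\|\nabla^lv\|_B^2 .
$$
Note that $|v|_{m,K}^2$ is equivalent to $h(\|v\|_{\partial K}^2+\kappa^{-2}\|\partial_nv\|_{\partial K}^2)$.

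We use the following Nikolskii inequality; see Erdélyi [9, Theorem 2.3], who credits Kós and Denisov. If $g$ is a combination of at most $n$ functions $e^{i\xi t}$ with arbitrary real frequencies, then on any interval $I$,
$$
\sup_I|g|^2\le(\pi n/2)^2\,|I|^{-1}\|g\|_I^2. \tag{4.3}
$$

We also need the three inequalities
$$
|v|_m\le Cp\|v\|_{1,\kappa},\qquad\|v\|_K\le C|v|_{m,K},\qquad|z|_{m,K}\le C\|z\|_{2,\kappa,K}, \tag{4.4}
$$
for $v\in V$ and $z\in H^2(K)$. The first follows by applying (4.3) to $v$ and $\partial_nv$ on segments normal to the faces. The third is the scaled trace inequality.

For the second, represent $v$ in $K$ by Green's formula. The absolute integrals of the double layer kernel over $\partial K$ and over $K$ are at most $C$ and $Ch$; the first of these is a solid angle bound. For the single layer kernel they are at most $Ch$ and $Ch^2$. Schur's test gives $\|v\|_K^2\le C(h\|v\|_{\partial K}^2+h^3\|\partial_nv\|_{\partial K}^2)$, which suffices because $\kappa h\le c_0$.

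Finally, every elementwise $H^2$ function satisfies
$$
\Big|\operatorname{Re}\sum_K\int_{\partial K}\partial_nv\,\bar v\Big|\le C\kappa|v|_a|v|_m. \tag{4.5}
$$
Indeed, each face contributes products of a jump or boundary residual with a trace. On $\Gamma_r$ we use $\operatorname{Re}(\partial_nv\,\bar v)=\operatorname{Re}((\partial_nv+i\kappa_fv)\bar v)$.

The next lemma turns global estimates into local ones. It relies on the fact that $V$ is invariant under multiplication by elementwise constants.

**Lemma 4.2.** *Let $X$ be a union of elements, $\ell$ a positive multiple of $h$, and $C_1\ge c_0$. Put $\mu=\kappa/(4C_1p^2)$ and*
$$
\zeta_K=\big(e^{-\mu\operatorname{dist}(K,X)}-e^{-\mu\ell}\big)_+ .
$$
*If $u\in V(X^\ell)$ and $Z\ge0$ satisfy $|\zeta u|_m\le Z+C_1p^2\kappa^{-1}|\zeta u|_a$, then*
$$
|u|_{m,X}\le2Z+2C_1p^2\kappa^{-1}|u|_{a,X^\ell}+2e^{-\mu\ell}|u|_{m,X^\ell}.
$$

*Proof.* Write $\epsilon=e^{-\mu\ell}$. Every element with $\zeta_K\neq0$ lies in $X^\ell$ together with its neighbours. On an interior face,
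$$
J_f(\zeta u)=\zeta_KJ_fu+(\zeta_K-\zeta_{K'})\gamma_{K',f}u. \tag{4.6}
$$
Since $\mu h\le1/4$, we have $|\zeta_K-\zeta_{K'}|\le2\mu h(\zeta_{K'}+\epsilon)$. Thus
$$
|\zeta u|_a\le|u|_{a,X^\ell}+2\mu\big(|\zeta u|_m+\epsilon|u|_{m,X^\ell}\big).
$$
Insert this in the hypothesis and absorb $\frac12|\zeta u|_m$. The inequality $|u|_{m,X}\le|\zeta u|_m+\epsilon|u|_{m,X}$ completes the proof. ∎

Divide $\Omega$ into cubic *cells* of side $1/\lceil2\kappa\rceil$. They need not be aligned with the mesh.

**Lemma 4.3.** *If $v\in V$ has mean zero on every cell, then $|v|_m\le Cp^2\kappa^{-1}|v|_a$.*

*Proof.* Let $\rho\le1/(2\kappa)$ be the side of a cell. A segment crossing a cell in the direction $x_j$ meets at most $1+\rho/h$ faces. The squared oscillation of $v$ on it is therefore at most
$$
2\rho\int|\partial_jv|^2+2(1+\rho/h)\sum|[v]|^2,
$$
where $[v]$ denotes the jumps. The variance on a cube is at most the sum of the averaged variances in the three coordinate directions. Hence
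$$
\|v\|^2\le2\rho^2\|\nabla v\|^2+2\rho(h+\rho)|v|_a^2,
$$
and so $\kappa^2\|v\|^2\le\frac12\|\nabla v\|^2+C|v|_a^2$.

Green's formula and (4.5) give $\|\nabla v\|^2\le\kappa^2\|v\|^2+C\kappa|v|_a|v|_m$. Combining the two estimates with (4.4),
$$
|v|_m^2\le Cp^2\|v\|_{1,\kappa}^2\le Cp^2\kappa^{-2}|v|_a^2+Cp^2\kappa^{-1}|v|_a|v|_m .
$$
Young's inequality proves the lemma. ∎

### 4.3. Local estimates for a constant wave number

Lemma 4.3 spends order $(\kappa\ell)^3$ conditions on a cube of side $\ell$. In this subsection we assume (B) and show that order $(\kappa\ell)^2$ conditions suffice. The first lemma is classical (see [4]); we include the proof to show that the constant is uniform.

**Lemma 4.4.** *Let $B$ be a box with sides in $[\ell,7\ell]$, where $\kappa\ell\ge1$. Suppose that $z\in H^1(B)$, $\Delta z\in L^2(B)$, and $\partial_nz+i\kappa z=0$ on $\partial B$. Then $z\in H^2(B)$ and*
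$$
\|z\|_{2,\kappa,B}\le C\big(\|z\|_B+\kappa^{-2}\|\Delta z\|_B\big),\qquad
\|z\|_{2,\kappa,B}\le C\ell\kappa^{-1}\|\Delta z+\kappa^2z\|_B .
$$

*Proof.* Take $B=\prod_j(-b_j,b_j)$ and $\psi=\kappa\sum_jx_j^2/(2b_j)$. Then $y=e^{i\psi}z$ satisfies a homogeneous Neumann condition. Its cosine series shows that $y\in H^2(B)$ and $\|\nabla^2y\|_B=\|\Delta y\|_B$. The first estimate follows from $|\nabla\psi|\le C\kappa$, $|\nabla^2\psi|\le C\kappa^2$ and $\|\nabla z\|_B^2\le\|\Delta z\|_B\|z\|_B$.

Put $F=-\Delta z-\kappa^2z$. The imaginary part of Green's formula gives $\kappa\|z\|_{\partial B}^2\le\|F\|_B\|z\|_B$. Rellich's identity reads
$$
\|\nabla z\|_B^2+\kappa^2\|z\|_B^2=2\operatorname{Re}(F,x\cdot\nabla z+z)_B+\int_{\partial B}\Big[x\cdot n\,(\kappa^2|z|^2-|\nabla z|^2)+2\operatorname{Re}\big(\partial_nz\,\overline{x\cdot\nabla z}\big)\Big].
$$
Since $x\cdot n\ge\ell/2$ and $|x|\le7\ell$, the boundary integral is at most $C\ell\kappa^2\|z\|_{\partial B}^2$. Thus $\kappa\|z\|_B\le C\ell\|F\|_B$, and the second estimate follows from the first. ∎

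By the Fredholm alternative, the impedance problem on such a box is uniquely solvable. Call $z\in H^1(B)$ a *homogeneous solution in $B$* if $\Delta z+\kappa^2z=0$ in $B$ and $\partial_nz+i\kappa z=0$ weakly on $\partial B\cap\partial\Omega$.

**Lemma 4.5.** *Let $B$ be a mesh box as in Lemma 4.4. For $u\in V(B)$, let $u_0$ be the homogeneous solution in $B$ with $(\partial_n+i\kappa)u_0=(\partial_n+i\kappa)u$ on $\partial B\setminus\partial\Omega$. Then*
$$
\|u-u_0\|_B\le C\ell|u|_{a,B}.
$$

*Proof.* For $F\in L^2(B)$, solve $-\Delta z-\kappa^2z=F$ with $\partial_nz+i\kappa z=0$ on $\partial B$. Elementwise integration by parts and the weak equation for $u_0$ give
$$
\int_B(u-u_0)F=\sum_{f\text{ interior to }B}\int_f\big([\partial_{n_f}u]\,z-[u]\,\partial_{n_f}z\big)+\int_{\partial B\cap\partial\Omega}(\partial_nu+i\kappa u)z .
$$
The right side is bounded by $C\kappa|u|_{a,B}|z|_{m,B}$. By (4.4) and Lemma 4.4, this is at most $C\ell|u|_{a,B}\|F\|_B$. ∎

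To treat globs that meet $\partial\Omega$, we use the reflection principle for Robin conditions (compare [7]).

**Lemma 4.6.** *Let $Q$ be an open axis-parallel cube of side $\ell\le1$ with centre in $\Omega$. Every homogeneous solution $z$ in $Q\cap\Omega$ extends, linearly in $z$, to a Helmholtz solution in $Q$ with*
$$
\|z\|_Q\le C(1+\kappa\ell)^3\|z\|_{Q\cap\Omega}.
$$

*Proof.* Multiply $z$ by a smooth tensor product cutoff, supported in $Q$, whose normal derivative vanishes on $\partial\Omega$. Lemma 4.4 on $\Omega$ then shows that $z\in H^2(tQ\cap\Omega)$ for every $t<1$.

The cube $Q$ crosses at most one plane from each opposite pair of boundary planes, and its part beyond that plane is the shorter one. Suppose it crosses $x_1=0$. For a function $\phi(t)$, $t>0$, let $\mathcal E\phi(t)=\phi(t)$ and
$$
\mathcal E\phi(-t)=\phi(t)-2i\kappa\int_0^te^{-i\kappa\sigma}\phi(t-\sigma)\,d\sigma .
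$$
This extension is bounded in $H^1$, and its norm in $L^2$ is at most $2+2\kappa\ell$.

Let $\phi\in H^2$ satisfy the impedance condition $\phi'(0)=i\kappa\phi(0)$. Then $\mathcal E\phi$ and its derivative are continuous at zero. The second derivative of the integral is
$$
e^{-i\kappa t}\big(\phi'(0)-i\kappa\phi(0)\big)+\int_0^te^{-i\kappa\sigma}\phi''(t-\sigma)\,d\sigma,
$$
so $(\mathcal E\phi)''=\mathcal E(\phi'')$.

Apply $\mathcal E$ to $z$ in the variable $x_1$. It commutes with derivatives and traces in the other variables. It therefore preserves the local $H^2$ regularity, the Helmholtz equation, and the impedance conditions on the other planes. Repeat in $x_2$ and $x_3$ if necessary. ∎

The first inequality in (4.4) loses a factor $p$, which would enter the coarse dimension. The next lemma moves this loss to the residual.

**Lemma 4.7.** *Every $v\in V$ satisfies*
$$
|v|_m\le C\|v\|+Cp^2\kappa^{-1}|v|_a .
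$$

*Proof.* Let $z$ solve the coercive problem
$$
-\Delta z+\kappa^2z=2\kappa^2v\ \text{ in }\Omega,\qquad\partial_nz+i\kappa z=0\ \text{ on }\partial\Omega .
$$
Then $\|z\|\le2\|v\|$, and Lemma 4.4 gives $\|z\|_{2,\kappa}\le C\|v\|$. The function $w=v-z$ satisfies $-\Delta w+\kappa^2w=0$ in each element, and $|w|_a=|v|_a$. By Green's formula, (4.5) and (4.4),
$$
\|w\|_{1,\kappa}^2\le C\kappa^{-1}|v|_a\big(|v|_m+\|v\|\big). \tag{4.7}
$$
Note also that $-\Delta z-\kappa^2z=2\kappa^2w$.

Put $\rho=h\lceil1/(\kappa h)\rceil$, so that $1\le\kappa\rho\le2c_0$ and $3\rho\le1$. Let $Q$ be a mesh cube of side $\rho$ and let $B=3Q\cap\Omega$. Solve
$$
-\Delta z_1-\kappa^2z_1=2\kappa^2w\ \text{ in }B,\qquad\partial_nz_1+i\kappa z_1=0\ \text{ on }\partial B .
$$
Lemma 4.4 gives $\|z_1\|_{1,\kappa,B}\le C\|w\|_B$. The difference $z_0=z-z_1$ is a homogeneous solution in $B$, and it extends to $3Q$ by Lemma 4.6. Interior estimates for the harmonic function $z_0(x)e^{\kappa x_4}$ of four variables give
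$$
\sup_Q|\partial_j^kz_0|\le C^{k+1}k!\,\rho^{-k}Z\quad(k\ge0),\qquad Z:=\rho^{-3/2}\|z_0\|_B. \tag{4.8}
$$

Take a point $y$ on a face of an element $K\subset Q$. Let $I$ be the inward normal segment of length $\theta h$ starting at $y$. Let $D$ be either the identity or $\kappa^{-1}$ times the derivative along $I$. Let $P$ be the Taylor polynomial of $Dz_0|_I$ at $y$ of degree $p-1$. For a sufficiently small $\theta=\theta(c_0)\le1$, (4.8) gives
$$
|P(y)|\le CZ,\qquad\sup_I|Dz_0-P|\le C2^{-p}Z .
$$

Since $t^k=\lim_{\epsilon\to0}((e^{i\epsilon t}-1)/(i\epsilon))^k$, the polynomial $P$ is a uniform limit on $I$ of sums of $p$ exponentials with real frequencies. Hence (4.3), with $n=2p$, applies to $Dv-P$. Using $v=z_0+(w+z_1)$, we obtain
$$
|Dv(y)|^2\le CZ^2+\frac{Cp^2}{h}\|Dv-P\|_I^2\le C(1+p^24^{-p})Z^2+\frac{Cp^2}{h}\|D(w+z_1)\|_I^2 .
$$
Multiply by $h$ and integrate over the boundaries of the elements of $Q$, whose total area is $6\rho^3/h$. This yields
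$$
|v|_{m,Q}^2\le C\|z_0\|_B^2+Cp^2\|w+z_1\|_{1,\kappa,Q}^2\le C\|z\|_B^2+Cp^2\|w\|_{1,\kappa,B}^2 .
$$

Cover $\Omega$ by such cubes with bounded overlap. By (4.7),
$$
|v|_m^2\le C\|v\|^2+Cp^2\kappa^{-1}|v|_a\big(|v|_m+\|v\|\big),
$$
and Young's inequality completes the proof. ∎

For $B=\Omega$, Lemma 4.5 has $u_0=0$. Together with Lemma 4.7, this gives
$$
|v|_m\le C(1+p^2/\kappa)|v|_a\qquad\forall v\in V. \tag{4.9}
$$

**Lemma 4.8.** *Let $Q$ be a mesh cube of side $\ell$, where $p^2/\kappa\le\ell\le1/7$, and let $B=7Q\cap\Omega$. There is a subspace of $V(B)$, of codimension at most $49(\kappa\ell)^2$, on which*
$$
|u|_{m,Q}\le C\ell|u|_{a,B}+Ce^{-c\kappa\ell/p^2}|u|_{m,B}.
$$

*Proof.* Let $u_0$ be as in Lemma 4.5, extended to $7Q$ by Lemma 4.6. It depends linearly on $u$. Let $r$ be the Euclidean distance from the centre of $Q$. Then $3Q\subset\{r<2.6\ell\}$ and $\{r\le3\ell\}\subset7Q$.

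In the latter ball, each spherical harmonic component of $u_0$ is a multiple of $j_l(\kappa r)Y_l^k$, where $j_l$ is the spherical Bessel function. Require all components of degree $l<n:=\lceil6\kappa\ell\rceil$ to vanish. This imposes $n^2\le49(\kappa\ell)^2$ linear conditions on $u$.

Put $\phi=(e^{\kappa(3\ell-r)}-1)_+$. On each sphere, $\phi u_0$ contains only degrees $l\ge n$, and $l(l+1)/r^2\ge4\kappa^2$ for $r\le3\ell$. Testing the equation with $\phi^2\bar u_0$ therefore gives, with norms over $7Q$,
$$
3\kappa^2\|\phi u_0\|^2\le\|\nabla(\phi u_0)\|^2-\kappa^2\|\phi u_0\|^2=\|u_0\nabla\phi\|^2\le2\kappa^2\big(\|\phi u_0\|^2+\|u_0\|^2\big).
$$
Thus $(e^{0.4\kappa\ell}-1)\|u_0\|_{3Q}\le\sqrt2\|u_0\|_{7Q}$. Since $\kappa\ell\ge1$, Lemma 4.6 yields
$$
\|u_0\|_{3Q}\le Ce^{-\kappa\ell/3}\|u_0\|_B .
$$
By Lemma 4.5 and (4.4), $\|u_0\|_B\le C|u|_{m,B}+C\ell|u|_{a,B}$. Using Lemma 4.5 once more,
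$$
\|u\|_{3Q\cap\Omega}\le C\ell|u|_{a,B}+Ce^{-\kappa\ell/3}|u|_{m,B}.
$$

Now apply Lemma 4.2 with $X=Q$, so that $X^\ell=3Q\cap\Omega$. By Lemma 4.7, its hypothesis holds with $Z=C\|u\|_{3Q\cap\Omega}$. Since $p^2/\kappa\le\ell$, the assertion follows. ∎

### 4.4. The main result

**Theorem 4.1.** *Let $\Theta>1$, $\tau=\sqrt\Theta-1$ and $d=\min\{\tau\delta,H\}$, and let $\eta\in(0,1]$ satisfy (3.2).*

*(i) In the general setting of Sections 2 and 3,*
$$
\operatorname{cond}(M^{-1}A)\le\Theta .
$$
*The same bound holds for the preconditioned Schur complement system.*

*There are constants $C_0$ and $C$, depending only on $c_0$, such that the following statements hold whenever*
$$
\kappa d\ge C_0\,p^2\log(\kappa/\eta). \tag{4.10}
$$

*(ii) Under (U), every glob satisfies $n_G\le C(\kappa H)^2\,\kappa(\delta+d)$.*

*(iii) Under (B),*
$$
n_G\le C(1+\tau^{-1})(\kappa H)^2,\qquad\sum_Gn_G\le C(1+\tau^{-1})\frac{\kappa^2}{H}.
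$$

*Moreover, under (B) one may take $\eta=1/\kappa$: if (4.10) holds for this value, then so does (3.2).*

*Proof.* Part (i) follows from Lemma 4.1 and Remark 3.1. Since $d\le1$, condition (4.10) implies $\kappa\ge C_0p^2$. The last assertion therefore follows from (4.9) when $C_0$ is large.

For (ii) and (iii), fix a glob $G$. Suppose that
$$
\lambda_G|u|_{m,G}^2\le|u|_{a,G^d}^2+\eta|u|_{m,G^d}^2 \tag{4.11}
$$
on a subspace $Y\subset V(G^d)$. The minimizing extensions of the primal eigenvectors span a space of dimension $n_G$, and (4.11) fails for every nonzero element of that space. Hence $n_G\le\operatorname{codim}Y$. It remains to construct $Y$. We shall use $\lambda_G\le Cd^{-2}$.

(ii) Let $\ell$ be the largest multiple of $h$ not exceeding $d$. For large $C_0$ we have $d\ge h$, so $\ell\ge d/2$. Take $\zeta$ from Lemma 4.2, with $X=G$ and with $C_1$ at least the constant of Lemma 4.3. Let $Y$ consist of those $u$ for which $\zeta u$ has mean zero on every cell. At most $C\kappa^3H^2(\delta+d)$ cells meet $G^d$, and this bounds the codimension.

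For large $C_0$, (4.10) gives $e^{-\mu\ell}\le\eta/\kappa$. Lemma 4.3 and Lemma 4.2 with $Z=0$ then show that, on $Y$,
$$
|u|_{m,G}\le Cp^2\kappa^{-1}\big(|u|_{a,G^d}+\sqrt\eta\,|u|_{m,G^d}\big).
$$
Since $p^2/\kappa\le d/C_0$, this implies (4.11) for large $C_0$.

(iii) Let $\varepsilon\le1/7$ be a constant to be fixed below, and let $\ell$ be the largest multiple of $h$ not exceeding $\varepsilon d$. If $C_0$ is large in terms of $\varepsilon$, then (4.10) gives
$$
\ell\ge\varepsilon d/2,\qquad\kappa\ell\ge p^2,\qquad e^{-c\kappa\ell/p^2}\le\eta/\kappa\le\ell\sqrt\eta .
$$

Cover $G$ by at most $C(H/\ell)^2(1+\delta/\ell)$ mesh cubes $Q$ of side $\ell$, each containing an element of $G$, so that the cubes $7Q$ have bounded overlap. Each set $7Q\cap\Omega$ lies in $G^{4\ell}\subset G^d$. Define $Y$ by imposing the conditions of Lemma 4.8 for all these cubes. Then
$$
\operatorname{codim}Y\le C(\kappa H)^2(1+\delta/\ell),
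$$
and summing the squared local estimates gives, on $Y$,
$$
|u|_{m,G}^2\le C\ell^2\big(|u|_{a,G^d}^2+\eta|u|_{m,G^d}^2\big).
$$
Here $C$ is independent of $\varepsilon$, and $\lambda_G\ell^2\le C\varepsilon^2$. We fix $\varepsilon=\varepsilon(c_0)$ so small that (4.11) holds, and then fix $C_0$.

Finally, $\delta/\ell\le C\delta/d\le C(1+\tau^{-1})$, and there are at most $CH^{-3}$ globs. ∎

**Remark 4.1.** Fix $\Theta$. Under (B), condition (4.10) with $\eta=1/\kappa$ holds once $\kappa\delta\ge C(\Theta)p^2\log\kappa$. The interface may therefore be much thinner than the subdomains. Part (iii) improves the trivial count $p(H/h)^2$ by a factor of order $p/(\kappa h)^2$. In part (ii), the thinnest interface allowed by (4.10) gives $n_G\le C(\Theta)(\kappa H)^2p^2\log(\kappa/\eta)$, which depends on $h$ only through $\eta$.

## 5. Lower bounds

In this section we assume (B), and all elements use the same directions.

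### 5.1. Optimality of the coarse dimension

Put $e_{\boldsymbol\alpha}(x)=e^{i\kappa\boldsymbol\alpha\cdot x}$. We say that $V$ *resolves plane waves* if
$$
\min_{v\in V(K)}|e_{\boldsymbol\alpha}-v|_{m,K}\le h\,|e_{\boldsymbol\alpha}|_{m,K}\qquad\text{for all unit vectors }\boldsymbol\alpha. \tag{5.1}
$$
By translation, this condition does not depend on $K$. Let $D_r^+$ be the union of the elements meeting $5D_r$.

**Theorem 5.1.** *There is a constant $c>0$, depending only on $c_0$, with the following property. Assume (5.1), $\kappa H\ge p^2$ and $H\sqrt\Theta\le c$. Let $T=T_0+\sum_{r=1}^{N_d}T_r$ be a sum of $a$-selfadjoint positive semidefinite operators on $V$, with $\operatorname{range}T_r\subset V(D_r^+)$ for $r\ge1$. If $\operatorname{cond}(T)\le\Theta$, then*
$$
\operatorname{rank}T_0\ge\frac{c\,\kappa^2}{H\sqrt\Theta}.
$$

By (3.4), the theorem covers Algorithm 3.1. It also covers two-level additive Schwarz methods, and the BDDC method of [20] completed by its interior solves.

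*Proof.* Scale $T$ so that its spectrum lies in $[1,\Theta]$. Let $P_r$ be the $a$-orthogonal projection onto $V(D_r^+)$. Then $T_r=P_rT_rP_r\le\Theta P_r$.

*Step 1: the coarse rank bounds the number of small eigenvalues.* For $v\in V(D_r^+)$, apply Lemma 4.5 on the box $(D_r^+)^h$. The impedance data on its artificial boundary vanish, so $\|v\|\le CH|v|_a$. Lemma 4.7 and $\kappa H\ge p^2$ then give $|v|_m\le CH|v|_a$.

Let $U_\Lambda\subset V$ be spanned by the eigenvectors of $a$ relative to $m$ with eigenvalues at most $\Lambda$. For $u\in U_\Lambda$ there is a $u'\in V$ with $a(u,\cdot)=m(u',\cdot)$ and $|u'|_m^2\le\Lambda|u|_a^2$. Hence
$$
|P_ru|_a^2=m(u',P_ru)\le CH|u'|_{m,D_r^+}|P_ru|_a .
$$
Since the sets $D_r^+$ have bounded overlap,
$$
\sum_r|P_ru|_a^2\le C_2H^2\Lambda|u|_a^2 .
$$
Choose $\Lambda=(2C_2\Theta H^2)^{-1}$. If $u\in U_\Lambda$ and $T_0u=0$, then $|u|_a^2\le a(Tu,u)\le\frac12|u|_a^2$, so $u=0$. Therefore $\operatorname{rank}T_0\ge\dim U_\Lambda$.

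*Step 2: there are many small eigenvalues.* Let $Q$ be a mesh cube of side $L$ with $3Q\subset\Omega$. Let $\Xi$ be the set of $\xi\in\mathbb R^3$ with
$$
|\xi|=\kappa,\qquad\xi_3>0,\qquad\xi_1,\xi_2\in(2\pi/L)\mathbb Z,\qquad|\xi_1|,|\xi_2|\le\kappa/(2c_0).
$$
It has at least $c(\kappa L)^2$ members. Let $x_K$ be the centre of $K$. Since $|\xi_j-\xi_j'|h\le1$ for $j=1,2$, the sequences $(e^{i\xi\cdot x_K})_K$ are mutually orthogonal on each horizontal layer of elements of $Q$, and likewise of $3Q$.

Let $v_\xi$ approximate $e^{i\xi\cdot x}$ as in (5.1) on an element centred at the origin. For arbitrary coefficients $b_\xi$, put
$$
z=\sum_\xi b_\xi e^{i\xi\cdot x},\qquad z_h|_K=\sum_\xi b_\xi e^{i\xi\cdot x_K}v_\xi(x-x_K).
$$
Orthogonality and (5.1) give
$$
|z-z_h|_{m,3Q}\le\sqrt{27}\,h|z|_{m,Q},\qquad|z_h|_{m,3Q}=\sqrt{27}\,|z_h|_{m,Q},\qquad|z_h|_{m,Q}\ge(1-h)|z|_{m,Q}.
$$

Let $\zeta_K=(1-\operatorname{dist}(K,Q)/L)_+$. This function vanishes on the outermost layer of $3Q$. Since $z$ has no jumps, (4.6) yields
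$$
|\zeta z_h|_a\le\sqrt2\,h^{-1}|z-z_h|_{m,3Q}+L^{-1}|z_h|_{m,3Q}\le C_3L^{-1}|\zeta z_h|_m .
$$
The functions $\zeta z_h$ form a space of dimension $|\Xi|$. Spaces belonging to disjoint cubes $3Q$ are orthogonal for both $a$ and $m$.

Let $L$ be the smallest multiple of $h$ with $L\ge C_3\Lambda^{-1/2}$. Then $L\le CH\sqrt\Theta$, so $3L\le1$ when $H\sqrt\Theta$ is small enough. The min-max principle gives
$$
\dim U_\Lambda\ge c\,\lfloor1/(3L)\rfloor^3(\kappa L)^2\ge c\,\kappa^2/L\ge c\,\kappa^2/(H\sqrt\Theta).\qquad∎
$$

**Remark 5.1.** The hypotheses of Theorems 4.1(iii) and 5.1 are compatible. Let $P_{\boldsymbol\alpha}$ be the Taylor polynomial of degree $q$ of $e_{\boldsymbol\alpha}$ on an element centred at the origin. These polynomials span a space of some dimension $p\le(q+1)^3$.

Choose $p$ directions $\boldsymbol\alpha_l$ that maximize the modulus of the determinant of the $P_{\boldsymbol\alpha_l}$ in that space. By Cramer's rule, every $P_{\boldsymbol\alpha}$ is a combination of the $P_{\boldsymbol\alpha_l}$ with coefficients of modulus at most one. The same combination of the $e_{\boldsymbol\alpha_l}$ approximates $e_{\boldsymbol\alpha}$ in $|\cdot|_{m,K}$ with relative error at most $C(p+1)c_0^q/q!$. Thus (5.1) can be achieved with $p=O(\log^3(1/h))$.

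For these directions, take $h\simeq1/\kappa$, $\delta=H/4$ and $\Theta$ fixed. Both theorems then apply for $C(\Theta)\kappa^{-1}\log^7\kappa\le H\le c(\Theta)$. In this range the coarse dimension of Algorithm 3.1 has exact order $\kappa^2/H$.

### 5.2. The original algorithm

In [20], the subdomain boundaries cut through one layer of elements; we take them to bisect these elements. A common edge $\mathsf E$ is then a row of $n\simeq H/h$ elements, shared by four subdomains. Its eigenvalue problem is
$$
A_{\mathsf E}v=\lambda B_{\mathsf E}v,\qquad A_{\mathsf E}=\sum_j\sum_{r\ne j}(D^{(j)})^HS^{(r)}D^{(j)} .
$$
Here the four scaling matrices $D^{(j)}$ sum to the identity. The number $v^HS^{(r)}v$ is the PWLS energy in $D_r$ of the discrete harmonic function that equals $v$ on $\mathsf E$ and vanishes on all other interface elements.

The matrix $B_{\mathsf E}$ is the parallel sum of the four local Schur complements onto $\mathsf E$. In particular, $v^HB_{\mathsf E}v\le|u|_a^2$ for every extension $u\in V$ of $v$. Eigenvectors with eigenvalues above a tolerance $\Theta_E$ are primal.

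**Proposition 5.1.** *There is an integer $n_0$, depending only on $p$ and $\Theta_E$, such that the algorithm of [20] selects at least $\lfloor n/n_0\rfloor$ primal unknowns on every common edge, for every choice of scaling matrices.*

*Proof.* Let $\Sigma$ be the lateral surface of the row and $\omega=h^{-1}+\kappa$. The elements across $\Sigma$ are interface elements. Hence $v^HS^{(r)}v\ge\omega\|v\|_{\Sigma\cap D_r}^2$.

Any three of the four subdomains contain at least one half of each lateral face. Turán's inequality [9, Lemma 12.1] gives $\sup_I|g|\le(4e)^p\sup_{I'}|g|$ when $g$ is a sum of $p$ exponentials with real frequencies and $I'$ is either half of $I$. Combining it with (4.3) and $\sum_jD^{(j)}v=v$, we obtain
$$
v^HA_{\mathsf E}v\ge4c_p\,\omega\sum_j\|D^{(j)}v\|_\Sigma^2\ge c_p\,\omega\|v\|_\Sigma^2,
$$
where $c_p>0$ depends only on $p$.

Take $u=\zeta e_{\boldsymbol\alpha}$, where $\boldsymbol\alpha$ is one of the basis directions and $\zeta$ is elementwise constant and zero next to $\partial\Omega$. For $v=u|_{\mathsf E}$,
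$$
v^HA_{\mathsf E}v\ge4c_p\omega h^2\sum_{K\subset\mathsf E}|\zeta_K|^2,\qquad v^HB_{\mathsf E}v\le2\omega h^2\mathcal D(\zeta),
$$
where $\mathcal D$ denotes the sum of squared differences over neighbouring lattice sites.

Let $\epsilon=c_p/\Theta_E$. A point has zero capacity in $\mathbb Z^2$, so there is a finitely supported $\phi$ on $\mathbb Z^2$ with $\phi(0)=1$ and $\mathcal D(\phi)<\epsilon$. Choose a finitely supported $\psi$ on $\mathbb Z$ with $\|\phi\|_{\ell^2}^2\mathcal D(\psi)<\epsilon\|\psi\|_{\ell^2}^2$. For $\zeta=\phi\otimes\psi$, with $\psi$ running along the edge, we have $\mathcal D(\zeta)<2\epsilon\|\psi\|_{\ell^2}^2$. Hence
$$
v^HA_{\mathsf E}v>\Theta_E\,v^HB_{\mathsf E}v .
$$

The support of $\zeta$, with one extra layer, fits into a cube of $n_0=n_0(p,\Theta_E)$ elements per side centred on the edge. Translates along the edge therefore give a space of dimension $\lfloor n/n_0\rfloor$ on whose nonzero vectors the strict inequality holds. This space meets the span of the dual eigenvectors only in zero, which proves the claim. ∎

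Thus, for fixed $\kappa$, $H$, $p$ and tolerance, the coarse space of [20] grows at least like $1/h$. That of Algorithm 3.1 stays bounded as $h\to0$, for any fixed $\delta$ satisfying (4.10) with $\eta=1/\kappa$.

## 6. Conclusions

We have given an adaptive BDDC algorithm for three-dimensional PWLS systems whose condition number is at most any prescribed $\Theta>1$. For the constant-coefficient impedance problem on a uniformly meshed cube, and under the width condition (4.10), it selects $O((\kappa H)^2)$ primal unknowns per subdomain for fixed $\Theta$. This count is uniform in the mesh size, the number of plane waves and their directions. Its order is optimal under the hypotheses of Theorem 5.1.

The algorithm uses a wider interface than that of [20]. We do not know whether the factor $p^2\log\kappa$ in the width condition can be reduced, or whether the count in Theorem 4.1(ii) is sharp. The upper and lower bounds also differ in their dependence on $\Theta$. The analysis is for two levels, the constants have not been optimized, and no numerical experiments are reported.

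## References

[1] I. Babuška, R. Lipton, Optimal local approximation spaces for generalized finite element methods with application to multiscale problems, Multiscale Model. Simul. 9 (2011) 373–406.

[2] S. Badia, H. Nguyen, Balancing domain decomposition by constraints and perturbation, SIAM J. Numer. Anal. 54 (2016) 3436–3464.

[3] T. Chaumont-Frelet, V. Dolean, M. Fry, I. G. Graham, M. Langer, Spectral coarse spaces based on indefinite operators: the $H_k$-GenEO method, arXiv:2605.31552.

[4] P. Cummings, X. Feng, Sharp regularity coefficient estimates for complex-valued acoustic and elastic Helmholtz equations, Math. Models Methods Appl. Sci. 16 (2006) 139–160.

[5] A. Toselli, O. B. Widlund, Domain Decomposition Methods: Algorithms and Theory, Springer, 2005.

[6] C. R. Dohrmann, A preconditioner for substructuring based on constrained energy minimization, SIAM J. Sci. Comput. 25 (2003) 246–258.

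[7] J. B. Diaz, G. S. S. Ludford, Reflection principles for linear elliptic second order partial differential equations with constant coefficients, Ann. Mat. Pura Appl. 39 (1955) 87–95.

[8] B. Engquist, H. Zhao, Approximate separability of the Green's function of the Helmholtz equation in the high frequency limit, Comm. Pure Appl. Math. 71 (2018) 2220–2274.

[9] T. Erdélyi, Inequalities for exponential sums, Sb. Math. 208 (2017) 433–464. Numbering as in arXiv:1602.02315.

[10] Q. Hu, Z. Li, A hybrid two-level weighted Schwarz method for Helmholtz equations, arXiv:2402.06905.

[11] Q. Hu, L. Yuan, A weighted variational formulation based on plane wave basis for discretization of Helmholtz equations, Int. J. Numer. Anal. Model. 11 (2014) 587–607.

[12] R. Haferssas, P. Jolivet, F. Nataf, An additive Schwarz method type theory for Lions's algorithm and a symmetrized optimized restricted additive Schwarz method, SIAM J. Sci. Comput. 39 (2017) A1345–A1365.

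[13] H. H. Kim, E. Chung, J. Wang, BDDC and FETI-DP algorithms with adaptive coarse spaces for three-dimensional elliptic problems with oscillatory and high contrast coefficients, arXiv:1606.07560.

[14] J.-H. Kimn, M. Sarkis, Restricted overlapping balancing domain decomposition methods and restricted coarse problems for the Helmholtz problem, Comput. Methods Appl. Mech. Engrg. 196 (2007) 1507–1514.

[15] A. Klawonn, M. Kühn, O. Rheinbach, Adaptive coarse spaces for FETI-DP in three dimensions, SIAM J. Sci. Comput. 38 (2016) A2880–A2911.

[16] C. Ma, C. Alber, R. Scheichl, Y. Zhang, Two-level restricted additive Schwarz preconditioner based on multiscale spectral generalized FEM for heterogeneous Helmholtz problems, arXiv:2409.06533.

[17] P. Monk, D. Wang, A least-squares method for the Helmholtz equation, Comput. Methods Appl. Mech. Engrg. 175 (1999) 121–136.

[18] S. V. Nepomnyaschikh, Mesh theorems on traces, normalizations of function traces and their inversion, Soviet J. Numer. Anal. Math. Modelling 6 (1991) 223–242.

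[19] C. Pechstein, C. R. Dohrmann, A unified framework for adaptive BDDC, Electron. Trans. Numer. Anal. 46 (2017) 273–336.

[20] J. Peng, S. Shu, J. Wang, L. Zhong, Adaptive-Multilevel BDDC algorithm for three-dimensional plane wave Helmholtz systems, arXiv:1909.04426.

[21] J. Peng, J. Wang, S. Shu, Adaptive BDDC algorithms for the system arising from plane wave discretization of Helmholtz equations, Int. J. Numer. Methods Eng. 116 (2018) 683–707.
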